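# Limits on recovering quantum gates in diamond norm from average gate fidelities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary gate in dimension $d=2^n$ can be reconstructed from $O(d^2\log d)$ average gate fidelities (AGFs) with random Clifford gates. The reconstruction tolerates deviations from unitarity when its error is measured on the Choi state. Fault tolerance, however, calls for the diamond norm. We ask how many AGFs, with reference gates fixed in advance, are needed to reconstruct every unital channel with a diamond-norm error proportional to its distance from the nearest gate. For random Clifford gates the answer is $\Theta(d^3)$. With $m\gtrsim d^2$ such gates, the deviation from unitarity is amplified by a factor of order $1+\sqrt{d^3/m}$. A least-squares fit attains this factor, and no algorithm improves on its order for $m\ll d^3$, even with exact data. The lower bound follows from a deterministic inequality that involves only the number of reference gates and their pairwise overlaps. We also construct $O(d^2)$ non-Clifford reference gates with constant amplification, at the price of greater sensitivity to errors in the AGFs. We prove that every family of that size must pay such a price.

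## I. Introduction

Randomised benchmarking estimates the average gate fidelity (AGF) between an unknown channel and a Clifford gate in a way that is robust to preparation and measurement errors. Kimmel et al. [2] showed that order $d^4$ such numbers determine the unital part of a channel in dimension $d$. Building on Ref. [3], Roth et al. [1] proved that $O(d^2\log d)$ AGFs with random Clifford gates suffice for unitary channels. Many AGFs can also be estimated from a single set of random sequences [4].

Real gates are never exactly unitary. The guarantee of Ref. [1] allows for this: it holds for all unital channels simultaneously, with an error proportional to the deviation from unitarity. That error is measured on the Choi state, so it describes average-case performance. One motivation given in Ref. [1] is to diagnose coherent errors, which matter because their worst-case effect can far exceed their average effect [5]. Worst-case performance is measured by the diamond norm. It is therefore natural to ask whether the guarantee can be upgraded to this norm.

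We show that the upgrade costs a factor of $d$ in the number of random AGFs. The following example illustrates the obstruction. Draw $m=o(d^3)$ random Clifford gates. Then, typically, there are implementations of the identity and of the $n$-qubit Toffoli gate, each with error probability $o(1)$, whose $m$ AGFs agree exactly. Yet a single channel use tells them apart almost perfectly.

Our results for reference gates fixed in advance are the following.

1. Every family with small pairwise overlaps needs order $d^3$ gates. This includes typical samples from any unitary 2-design.
2. For random Clifford gates, the algorithm of Ref. [1] matches this lower bound throughout the range $d^2\lesssim m\lesssim d^3$.
3. A structured family of $O(d^2)$ non-Clifford gates achieves the diamond-norm guarantee.
4. No family of $O(d^2)$ gates achieves it while keeping the noise stability of random Clifford gates.

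Earlier work addresses related but different questions. Order $d^2$ observables identify an exactly unitary channel [7, 8]. Ref. [6] recovers channels of low Kraus rank from generic input states and observables, and studies the diamond norm as a regulariser. Refs. [9–11] count the channel uses needed for diamond-norm tomography of unitary or bounded-rank channels, with experiments designed for that purpose. The lower bound in Ref. [1] also counts channel uses. Our bounds count AGFs, and the main one persists for infinitely precise data. We are not aware of a published lower bound for this task that exceeds order $d^2$.

Guarantees of the form studied here are called instance optimal in compressed sensing [12]. Explaining given data by a signal of small norm, as our lower bounds do, is related to the quotient property [13]. Our main technical contributions are a delocalisation estimate for combinations of reference gates and a fourth moment bound for the Clifford group that does not deteriorate with the Kraus rank.

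## II. Main results

We write $\mathcal U$ for the channel of a unitary $U$. Given reference gates $C_1,\dots,C_m\in\mathrm U(d)$, with $d\ge2$, the data on an unknown channel $\mathcal X$ are
$$f_i=F_{\rm avg}(\mathcal C_i,\mathcal X)+\epsilon_i,\qquad F_{\rm avg}(\mathcal C,\mathcal X)=\int\mathrm d\psi\,\langle\psi|C^\dagger\mathcal X(|\psi\rangle\langle\psi|)C|\psi\rangle .$$
The algorithm of Ref. [1] is
$$\text{minimise }\sum_{i=1}^m\big(F_{\rm avg}(\mathcal C_i,\mathcal Y)-f_i\big)^2\quad\text{over unital channels }\mathcal Y. \tag{1}$$

Perfectly distinguishable channels have diamond distance 2. We measure the deviation from unitarity by $\delta(\mathcal X)=\min_U\|\mathcal X-\mathcal U\|_\diamond$. A reconstruction map $f\mapsto\hat{\mathcal X}$ has a *$(\kappa,\Lambda)$-guarantee* if
$$\|\hat{\mathcal X}-\mathcal X\|_\diamond\le\kappa\,\delta(\mathcal X)+\Lambda\,\frac{d^{5/2}}{\sqrt m}\,\|\epsilon\|_{\ell_2} \tag{2}$$
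for all unital channels $\mathcal X$ and all $\epsilon\in\mathbb R^m$. The value $\Lambda=\infty$ means that (2) is required only for exact data. Theorem 4 below shows that $d^{5/2}$ is the smallest possible scale of the noise term.

Theorem 19 of Ref. [1], combined with the standard conversion from the trace norm of the Choi state, gives $\kappa=O(d)$ and $\Lambda=O(\sqrt d)$. One would like $\kappa$ to be constant.

Our first result applies to arbitrary reference gates. Define
$$\Phi=\sum_{i\ne j}\big|\operatorname{Tr}(C_i^\dagger C_j)\big|^4,\qquad \mu=m+\sqrt\Phi .$$
Throughout, $c,c_0,c_1,\dots$ are positive absolute constants, and $\lesssim$ hides such a constant.

**Theorem 1 (Lower bound for exact data).** *Let $C_1,\dots,C_m\in\mathrm U(d)$ satisfy $\mu\le d^3$. For every $p\in(0,1)$ there are gates $U_\pm$ and unital channels $\mathcal E_\pm$ such that the two channels*
$$\mathcal X_\pm=(1-p)\,\mathcal U_\pm+p\,\mathcal E_\pm \tag{3}$$
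*have the same AGF with every $C_i$, while*
$$\|\mathcal U_+-\mathcal U_-\|_\diamond\ge\min\big\{2,\;c_1p\sqrt{d^3/\mu}\big\}.$$
*Moreover, for any reference gates, every $(\kappa,\infty)$-guarantee obeys*
$$(\kappa+1)^2\,\big(m+\sqrt\Phi\big)\ge c_2d^3. \tag{4}$$

If the gates are drawn pairwise independently from a unitary 2-design, then $\mathbb E\Phi=2m(m-1)$. Hence $\mu\le6m$ with probability at least $0.9$, and a constant $\kappa$ requires $m\gtrsim d^3$. This covers both Clifford and Haar random gates.

For Clifford gates, the pair that is confused can be prescribed.

**Proposition 2 (A hidden reflection).** *Let $d=2^n$ and $m\le d^3$. Fix a gate $U_-$ and a unit vector $v$, and set $U_+=U_-(I-2|v\rangle\langle v|)$. Draw $m$ Clifford gates independently and uniformly. With probability at least $0.9$, for every $p$ with $c_3\sqrt{m/d^3}\le p<1$ there are unital channels $\mathcal E_\pm$ for which the channels (3) have identical AGFs.*

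The choice $U_-=I$ and $v=|1\cdots1\rangle\otimes|-\rangle$ gives the Toffoli example of the introduction. The next result shows that these bounds are sharp.

**Theorem 3 (Matching recovery guarantee).** *Let $d=2^n$ and draw $m\ge c_0d^2$ Clifford gates independently and uniformly. With probability at least $1-\mathrm e^{-d^2}$, algorithm (1) has a $(\kappa,\Lambda)$-guarantee with*
$$\kappa\lesssim1+\sqrt{d^3/m},\qquad\Lambda\lesssim1 .$$

Inequality (4) leaves room for small families with large overlaps. Such families are subject to a second constraint.

**Theorem 4 (Lower bound for noisy data).** *For any $C_1,\dots,C_m\in\mathrm U(d)$, every $(\kappa,\Lambda)$-guarantee obeys*
$$\Lambda\ge\frac1{\sqrt2},\qquad(\kappa+1)\,\Lambda\,m\ge\frac{d^{5/2}}{96}.$$

For $m$ of order $d^2$ and constant $\Lambda$, this forces $\kappa+1\gtrsim\sqrt d$. In that regime, random Clifford gates are therefore optimal among all choices of reference gates.

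If $\Lambda$ may grow, a constant $\kappa$ is possible with $O(d^2)$ gates. Label the computational basis by the field $\mathbb F_d$, where $d=2^n$. For $j\ne0$ let $L_j|x\rangle=|x/j\rangle$. This permutation is $\mathbb F_2$-linear and hence a Clifford gate. With $\omega=\mathrm e^{2\pi\mathrm i/3}$, define nine diagonal gates
$$D_{s,t}=I+(\omega^s-1)|1\rangle\langle1|+(\omega^t-1)|0\rangle\langle0|,\qquad s,t\in\mathbb Z_3 .$$

**Theorem 5 (A family of optimal size).** *Let $d=2^n$ and let $V_1,\dots,V_N$ be independent uniform Clifford gates with $N\ge c_0d$. Take the $m=9(d-1)N$ reference gates*
$$V_kD_{s,t}L_j,\qquad k\le N,\quad s,t\in\mathbb Z_3,\quad j\in\mathbb F_d\setminus\{0\}.$$
*With probability at least $1-\mathrm e^{-2d}$, algorithm (1) has a $(\kappa,\Lambda)$-guarantee with $\kappa\lesssim1$ and $\Lambda\lesssim d$. Furthermore, $\mathbb E\Phi\le8md^4+2m^2$.*

Some remarks are in order.

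(i) Neither term in $m+\sqrt\Phi$ can be ignored in describing the extremal families. Inequality (4) is attained up to constants by random Clifford gates, for which $\sqrt\Phi\lesssim m$. It is also attained by the family of Theorem 5 with $N=O(d)$, for which $m=O(d^2)$ and $\sqrt\Phi=O(d^3)$.

(ii) Any guarantee needs $m\ge d^2-1$, because the AGFs must map the manifold of unitary channels injectively into $\mathbb R^m$. The size in Theorem 5 is thus optimal. Its gates are not Clifford gates in general, so standard randomised benchmarking does not directly supply their AGFs.

(iii) The channels $\mathcal E_\pm$ depend on the reference gates. The lower bounds therefore concern guarantees that hold for all channels at once, as the guarantee of Ref. [1] does.

## III. Conclusion and outlook

Order $d^2$ random Clifford AGFs control the Choi state of a nearly unitary unital channel. Controlling its worst-case behaviour to the same standard takes order $d^3$. Below that number, a large coherent error on one input direction can be masked by a weak stochastic error spread over all inputs. Clusters of strongly overlapping reference gates prevent this, because differences of their AGFs isolate single matrix elements of the channel.

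Two questions remain open. First, we do not know whether a carefully chosen family of $o(d^3)$ *Clifford* gates can achieve constant $\kappa$. By (4), it would need $\Phi\gtrsim d^6$. Second, for $m=O(d^2)$ and constant $\kappa$, our results place the best $\Lambda$ only between orders $\sqrt d$ and $d$.

## IV. Details and proofs

Section IV A contains the moment bounds for the Clifford group. Section IV B constructs pairs of channels with similar AGFs. The main results are proved in Sections IV C to IV F.

Schatten norms are written $\|\cdot\|_q$, and $(\cdot,\cdot)$ is the Hilbert–Schmidt inner product. We set $|A\rangle\!\rangle=\sum_jA|j\rangle\otimes|j\rangle$. Unlike Ref. [1], we use the unnormalised Choi matrix
$$J(\mathcal X)=\sum_{j,k}\mathcal X(|j\rangle\langle k|)\otimes|j\rangle\langle k| .$$
Thus $J(\mathcal U)=|U\rangle\!\rangle\langle\!\langle U|$ and $\|J(\mathcal X)\|_1\le d\|\mathcal X\|_\diamond$. With $S_C(Z)=\langle\!\langle C|Z|C\rangle\!\rangle$, every channel satisfies
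$$F_{\rm avg}(\mathcal C,\mathcal X)=\frac{S_C(J(\mathcal X))+d}{d(d+1)} .$$

We abbreviate $S_i=S_{C_i}$ and $\tau_{ij}=\operatorname{Tr}(C_i^\dagger C_j)$. If $\mathcal X$ is unital, it is feasible in (1). Any minimiser $\mathcal Y$ therefore obeys
$$\Big(\sum_iS_i\big(J(\mathcal Y-\mathcal X)\big)^2\Big)^{1/2}\le2d(d+1)\|\epsilon\|_{\ell_2}. \tag{5}$$

Let $\mathsf H_0$ be the real space of Hermitian matrices on $\mathbb C^d\otimes\mathbb C^d$ whose two partial traces vanish. It has dimension $(d^2-1)^2$ and contains all differences of Choi matrices of unital channels. Composition with gates on both sides acts irreducibly on $\mathsf H_0$. This remains true for Clifford gates, which form a unitary 3-design [14]. The matrices
$$A_i=\frac{J(\mathcal C_i)-I/d}{\sqrt{d^2-1}}$$
are unit vectors in $\mathsf H_0$. They satisfy
$$(A_i,A_j)=\frac{|\tau_{ij}|^2-1}{d^2-1},\qquad S_i(Z)=\sqrt{d^2-1}\,(A_i,Z)\quad\text{for }Z\in\mathsf H_0 .$$
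By irreducibility, a uniform Clifford gate $C$ gives $\mathbb E\,S_C(Z)^2=\|Z\|_2^2/(d^2-1)$ on $\mathsf H_0$.

We also use a standard comparison between Haar and Gaussian matrices [22]. Let $G$ be a $k\times k$ matrix of independent standard complex Gaussians. Its polar factor $W$ is Haar distributed and independent of $|G|$. Hence
$$\mathbb E[G\mid W]=\gamma W,\qquad\gamma=\frac{\mathbb E\operatorname{Tr}|G|}{k}\ge\sqrt{k/2}. \tag{6}$$
The inequality follows from Hölder's inequality with $\mathbb E\operatorname{Tr}|G|^2=k^2$ and $\mathbb E\operatorname{Tr}|G|^4=2k^3$.

### A. Moment bounds for the Clifford group

In this subsection $d=2^n$ and $C$ is a uniform Clifford gate. Label the Hermitian Pauli matrices $P_x$ by $x\in\mathbb F_2^{2n}$, and let $[x,y]$ be the symplectic form. Every $Z\in\mathsf H_0$ has an expansion
$$Z=\frac1d\sum_{x,y}R_{yx}\,P_y\otimes P_x^T ,$$
where $R$ is real, vanishes when $x=0$ or $y=0$, and has $\|R\|_2=\|Z\|_2$. Writing $CP_xC^\dagger=\pm P_{C(x)}$, we obtain $S_C(Z)=\sum_x\pm R_{C(x),x}$ with the same signs.

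Lemma 18 of Ref. [1] bounds the fourth moment of this variable in terms of the trace norm. The next bound uses the Frobenius norm and the large entries of $R$ instead. The underlying orbit decomposition is known from Ref. [15].

**Lemma 6 (Fourth moment).** *For $Z\in\mathsf H_0$,*
$$\mathbb E\,S_C(Z)^4\lesssim d^{-4}\|R\|_2^4+d^{-2}\sum_{x,y}R_{yx}^4 .$$

*Proof.* For $n\le2$ the claim follows from $|S_C(Z)|\le d\|Z\|_2$. Let $n\ge3$.

The Clifford group acts on nonzero Pauli labels by signed permutations. The fourth moment equals $\operatorname{Tr}(R^{\otimes4}\mathsf P)$, where $\mathsf P$ projects onto the invariants of the fourth tensor power of this action. Invariance under Pauli gates confines an invariant to quadruples with $x_1+x_2+x_3+x_4=0$. On these quadruples,
$$\chi(x)=\operatorname{Tr}(P_{x_1}P_{x_2}P_{x_3}P_{x_4})/d$$
is invariant and has modulus one. Each orbit $O$ supports only one invariant up to scale, namely the restriction $\chi_O$. Therefore
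$$\mathbb E\,S_C(Z)^4=\sum_O\frac{\langle\chi_O|R^{\otimes4}|\chi_O\rangle}{|O|}.$$

By Witt's theorem, the orbits are of three kinds.

- One orbit has four equal labels. It contributes $\sum R_{yx}^4/(d^2-1)$.
- Six orbits consist of two different pairs of equal labels. Each has size $\gtrsim d^4$ and a numerator of modulus at most $\|R\|_2^4$.
- Eight orbits have $x_1,x_2,x_3$ linearly independent. They are indexed by the three symplectic products, and each has size at least $(d^2-1)(d^2/2-2)(d^2/4-4)\gtrsim d^6$.

It remains to bound the numerators of the third kind by $O(d^2\|R\|_2^4)$.

We first drop the requirement of linear independence, keeping the three symplectic products fixed. In every additional nonzero term, one of the two quadruples consists of two pairs of equal labels. Grouping by $x_1+x_2$ and applying Cauchy–Schwarz gives
$$\sum_{y,y'}\ \sum_{x_1+\dots+x_4=0}|R_{yx_1}R_{yx_2}R_{y'x_3}R_{y'x_4}|\le d^2\|R\|_2^4 .$$
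The same bound holds for $R^T$. The additional terms thus total at most $6d^2\|R\|_2^4$.

Next, expand the indicator of the three symplectic products in characters. It then suffices to prove
$$|\langle w_e|R^{\otimes4}|w_{e'}\rangle|\le d^2\|R\|_2^4\qquad\text{for }e,e'\in\mathbb F_2^3, \tag{7}$$
where $w_e$ is defined on all quadruples with sum zero by
$$w_e(x)=\chi(x)\,(-1)^{e_1[x_1,x_2]+e_2[x_1,x_3]+e_3[x_2,x_3]} .$$

Split the four labels into two pairs and view $w_e$ as a matrix. It is block diagonal in the sum of a pair. Up to row and column phases, each block is either the all-ones matrix or the $d^2\times d^2$ Hadamard matrix $((-1)^{[x,x']})$, which has norm $d$. The Hadamard case occurs as follows:

| Splitting | Condition |
|---|---|
| $\{1,2\},\{3,4\}$ | $e_2+e_3=1$ |
| $\{2,3\},\{1,4\}$ | $e_1+e_2=1$ |
| $\{1,3\},\{2,4\}$ | $e_1+e_3=0$ |

If $w_e$ and $w_{e'}$ have a common Hadamard splitting, then
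$$\big|\operatorname{Tr}\big(w_e^\dagger R^{\otimes2}w_{e'}(R^{\otimes2})^T\big)\big|\le d^2\|R^{\otimes2}\|_2^2,$$
which is (7). Every $e$ has at least one Hadamard splitting, and $(0,1,0)$ and $(1,0,1)$ have all three. This settles (7) whenever $e$ or $e'$ takes one of these two values.

For each of the other six values, $w_e$ is $\chi$ with its first three Pauli factors reordered. The left side of (7) then equals $d^2|\operatorname{Tr}[Z^{\otimes4}(\pi\otimes\pi')]|$, where $\pi$ and $\pi'$ are 4-cycles acting on the output and input factors. This is a contraction of four copies of $Z$ in which no copy is contracted with itself. Merging the copies one at a time and using $\|XY\|_2\le\|X\|_2\|Y\|_2$ bounds the contraction by $\|Z\|_2^4$, as in Ref. [6, Proposition 18]. ∎

We deduce that the first absolute moment controls the operator norm at every rank. Fourth moments were used to bound first moments of Clifford orbits in Ref. [16]. The estimate of a maximum below is of the type introduced in Ref. [17].

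**Lemma 7 (First moment).** *For $Z\in\mathsf H_0$ we have $\|Z\|_\infty\lesssim d\;\mathbb E|S_C(Z)|$.*

*Proof.* Put $h=\mathbb E|S_C(Z)|$. Replacing $C$ by $CP_w$ multiplies the term $R_{C(x),x}$ by $(-1)^{[w,x]}$. The $L_1$-norm in $w$ dominates every Fourier coefficient, so
$$h\ge\mathbb E\max_x|R_{C(x),x}| .$$

Fix $k\le d^2-1$ positions $(y,x)$ with nonzero labels, and let $X$ count those with $C(x)=y$. Then $\mathbb EX=k/(d^2-1)\le1$. Two distinct positions are both counted with probability at most $3/(d^2-1)^2$. Hence $\mathbb EX^2\le4\,\mathbb EX$, and $\mathbb P(X>0)\ge k/(4(d^2-1))$.

Let $r_1\ge r_2\ge\dots$ be the moduli of the entries of $R$. Integrating the tail of the maximum yields
$$\sum_{k\le d^2-1}r_k\le4(d^2-1)h .$$
Write $Z=Z'+Z''$, where $Z'$ retains these $d^2-1$ largest entries. Then $\|Z'\|_\infty\le4dh$ and $\mathbb E|S_C(Z')|\le4h$. Consequently $\mathbb E|S_C(Z'')|\le5h$. All remaining entries have modulus at most $4h$.

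Let $\sigma^2=\mathbb ES_C(Z'')^2=\|Z''\|_2^2/(d^2-1)$. If $\sigma\ge h$, Lemma 6 gives $\mathbb ES_C(Z'')^4\lesssim\sigma^4$. Hölder's inequality then gives $\sigma^2\lesssim h^{2/3}\sigma^{4/3}$. So $\sigma\lesssim h$ in either case, and $\|Z''\|_\infty\le\|Z''\|_2\lesssim dh$. ∎

### B. Pairs of channels with similar AGFs

Let $\mathsf D\subset\mathsf H_0$ be the set of differences $J(\mathcal E)-J(\mathcal E')$ of unital channels. It is convex and symmetric. For a matrix $Z$ on $\mathbb C^d\otimes\mathbb C^d$, define
$$\nu(Z)=\sqrt d\,\max_{s=1,2}\max\big\{\|\operatorname{Tr}_sZZ^\dagger\|_\infty,\ \|\operatorname{Tr}_sZ^\dagger Z\|_\infty\big\}^{1/2}.$$
Up to the factor $\sqrt d$, this is the largest operator norm of four reshapings of $Z$. It is therefore a norm, and
$$\|Z\|_2\le\nu(Z)\le\sqrt d\,\|Z\|_2 . \tag{8}$$
The lower end is reached when $Z$ is spread evenly over inputs and outputs.

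**Lemma 8 (Splitting into channels).** *If $Z\in\mathsf H_0$, $\lambda>0$ and $\nu(Z)\le\lambda$, then $Z\in\lambda\mathsf D$.*

*Proof.* Let $Z_\pm$ be the positive and negative parts of $Z$. They have the same partial traces $B_s=\frac12\operatorname{Tr}_s|Z|$. The inequality $|Z|\le\frac d{2\lambda}Z^2+\frac\lambda{2d}I$ gives $B_s\le\lambda I/2$. Hence
$$B=\frac{(\lambda I-B_2)\otimes(\lambda I-B_1)}{\lambda d-\operatorname{Tr}Z_+}$$
is positive, and both partial traces of $Z_\pm+B$ equal $\lambda I$. So $(Z_\pm+B)/\lambda$ are Choi matrices of unital channels. ∎

Given a unitary $U$ and a unit vector $v$, put $U_0=U|v\rangle\langle v|$ and $U_1=U-U_0$. For $0\le\theta\le\pi/2$, define
$$U_\pm=U_1+\mathrm e^{\pm\mathrm i\theta}U_0,\qquad T=\mathrm i|U_0\rangle\!\rangle\langle\!\langle U_1|-\mathrm i|U_1\rangle\!\rangle\langle\!\langle U_0| .$$
Then $J(\mathcal U_+-\mathcal U_-)=2\sin\theta\;T$, so $T\in\mathsf H_0$. Also $\|T\|_2^2=2(d-1)$. An equal superposition of $v$ and a vector orthogonal to it shows that
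$$\|\mathcal U_+-\mathcal U_-\|_\diamond\ge2\sin\theta .$$

Suppose that $U$ is Haar distributed and $v$ is uniform and independent of $U$. The law of $T$ is then invariant under the irreducible action on $\mathsf H_0$. Thus every linear map $L$ on $\mathsf H_0$ satisfies
$$\mathbb E\|LT\|_2^2=\frac{2(d-1)}{(d^2-1)^2}\|L\|_{\rm HS}^2\le\frac2{d^3}\|L\|_{\rm HS}^2 . \tag{9}$$

**Lemma 9 (Reduction).** *Fix $U$, $v$, $\lambda>0$ and $Z\in\lambda\mathsf D$. For $p\in(0,1)$, choose $\theta$ with $2\sin\theta=\min\{2,p/\lambda\}$. There are unital channels $\mathcal E_\pm$ for which the channels (3) satisfy*
$$J(\mathcal X_+-\mathcal X_-)=2(1-p)\sin\theta\,(T-Z).$$
*Moreover, with $r^2=\sum_i(A_i,T-Z)^2$, every $(\kappa,\Lambda)$-guarantee obeys*
$$1\le4(\kappa+1)\lambda+\Lambda\sqrt{d^3/m}\;r. \tag{10}$$
*The last term is absent if $r=0$.*

*Proof.* The matrix $2(1-p)\sin\theta\,Z$ lies in $p\mathsf D$. Writing it as $pJ(\mathcal E_--\mathcal E_+)$ proves the first claim.

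For the second claim, take $p$ so small that $2\sin\theta=p/\lambda$. We have $\delta(\mathcal X_\pm)\le2p$ and $\|\mathcal X_+-\mathcal X_-\|_\diamond\ge2\sin\theta-4p$. The two AGF vectors differ by at most $2\sin\theta\;r/d$ in $\ell_2$. Regard the exact data of $\mathcal X_+$ also as noisy data of $\mathcal X_-$. Applying (2) to both channels gives
$$2\sin\theta-4p\le4\kappa p+2\sin\theta\;\Lambda\sqrt{d^3/m}\;r .$$
Dividing by $2\sin\theta$ yields (10). ∎

### C. Proofs of Theorem 1 and Proposition 2 (exact data)

Let $\Pi$ be the orthogonal projection of $\mathsf H_0$ onto the span of the $A_i$. The matrix $\Pi T$ produces the same data as $T$. By (9), its Frobenius norm is typically $O(\sqrt{m/d^3})$. The main task is to avoid losing the factor $\sqrt d$ in (8).

**Lemma 10 (Delocalisation).** *If $\mu\le d^3$, and $U$ and $v$ are random as in (9), then $\mathbb E\,\nu(\Pi T)\lesssim\sqrt{\mu/d^3}$.*

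*Proof. Step 1: replacing the projection.* Let $M=\sum_iA_i(A_i,\cdot\,)$. Its nonzero eigenvalues are those of the Gram matrix of the $A_i$, so
$$\|\Pi-M\|_{\rm HS}^2\le\sum_{i\ne j}(A_i,A_j)^2\le\frac{\Phi+m^2}{(d^2-1)^2}. \tag{11}$$
By (8) and (9),
$$\mathbb E\,\nu((\Pi-M)T)\lesssim\mu/d^3\le\sqrt{\mu/d^3}.$$
It remains to treat
$$MT=\frac1{\sqrt{d^2-1}}\sum_iS_i(T)A_i .$$

*Step 2: combinations of reference gates.* For $z\in\mathbb C^m$ put $B_z=\sum_iz_iJ(\mathcal C_i)$. Then
$$\sqrt{d^2-1}\sum_iz_iA_i=B_z-\operatorname{Tr}(B_z)\,I/d^2 .$$
The last term has $\nu$-norm $|\operatorname{Tr}B_z|/d\le\|B_z\|_2\le\nu(B_z)$.

Each of the four partial traces defining $\nu(B_z)$ has the form $d\|z\|_{\ell_2}^2I+H$. Here
$$H=\sum_{i\ne j}z_i\bar z_j\tau_{ij}X_{ij},\qquad X_{ij}=C_iC_j^\dagger\ \text{ or }\ X_{ij}=(C_j^\dagger C_i)^T,$$
possibly with $z$ replaced by $\bar z$. Summing over these four matrices $H$, we get
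$$\nu\Big(\sum_iz_iA_i\Big)^2\lesssim\frac1d\Big(d\|z\|_{\ell_2}^2+\sum_H\|H\|_2\Big). \tag{12}$$

*Step 3: Gaussian comparison.* We have $S_i(T)=\mathrm iz_i-\mathrm i\bar z_i$, where
$$z_i=\langle v|C_i^\dagger|u\rangle\operatorname{Tr}(U_1^\dagger C_i),\qquad u=Uv .$$
The vectors $u$ and $v$ are independent and uniform. Given both, $U_1$ is a Haar isometry from $v^\perp$ to $u^\perp$.

Let $G$ be a $d\times d$ matrix of independent complex Gaussians of variance $1/d$, independent of $u$ and $v$. Realise $U_1$ as the polar factor of the block of $G$ from $v^\perp$ to $u^\perp$. By (6), $\mathbb E[G\mid u,v,U_1]=\gamma'U_1$ with $\gamma'\ge1/2$. By Jensen's inequality, at the cost of a factor 2 we may use instead
$$z_i=\alpha_i\beta_i,\qquad\alpha_i=\langle v|C_i^\dagger|u\rangle,\qquad\beta_i=\operatorname{Tr}(G^\dagger C_i).$$
Now $d\,\mathbb E\|z\|_{\ell_2}^2=m$. We show below that each of the four matrices satisfies
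$$\mathbb E\|H\|_2^2\lesssim\mu^2 . \tag{13}$$
Given this, (12) yields $\mathbb E\,\nu(MT)\lesssim d^{-1}\sqrt{\mu/d}$, which proves the lemma.

*Step 4: proof of (13).* For indices $i,j,k,l$, define
$$a=|\tau_{ij}\tau_{kl}|,\qquad b=|\tau_{ik}\tau_{jl}|,$$
$$s=|\operatorname{Tr}(C_i^\dagger C_jC_l^\dagger C_k)|,\qquad t=|\operatorname{Tr}(C_i^\dagger C_kC_l^\dagger C_j)| .$$
Apply $\mathbb E(|u\rangle\langle u|)^{\otimes2}=(I+\mathrm{SWAP})/(d(d+1))$ to both $u$ and $v$, and Wick's formula to $G$. This gives
$$|\mathbb E\,\alpha_i\bar\alpha_j\bar\alpha_k\alpha_l|\le\frac{a+b+s+t}{d^4},\qquad|\mathbb E\,\beta_i\bar\beta_j\bar\beta_k\beta_l|\le\frac{a+b}{d^2}.$$
Since $|(X_{kl},X_{ij})|$ equals $s$ or $t$, it follows that
$$\mathbb E\|H\|_2^2\le\frac1{d^6}\sum_{i\ne j,\;k\ne l}a\,(s+t)(a+b)(a+b+s+t). \tag{14}$$
We must show that the sum is $O(d^6\mu^2)$.

Let $Q$ be the matrix with entries $|\tau_{ij}|^2$ off the diagonal and zeros on it, so that $\|Q\|_2^2=\Phi$. The Gram matrix of the $J(\mathcal C_j)$ is $d^2I+Q$, which has norm at most $d^2+\sqrt\Phi$. Summing over $i\ne j$ and $k\ne l$, we find
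$$\begin{aligned}\sum a^2s^2&=\Big\|\sum_{i,j}Q_{ij}\,|C_i^\dagger C_j\rangle\!\rangle\langle\!\langle C_i^\dagger C_j|\Big\|_2^2\\&\le m\sum_i\Big\|\sum_jQ_{ij}J(\mathcal C_j)\Big\|_2^2\le m\,(d^2+\sqrt\Phi)\,\Phi .\end{aligned}$$
Using $C_jC_i^\dagger$ in place of $C_i^\dagger C_j$ gives the same bound for $\sum a^2t^2$. Also $\sum a^4=\Phi^2$. Because $\mu\le d^3$,
$$\sum_{i\ne j,\;k\ne l}\big(a^4+a^2s^2+a^2t^2\big)\lesssim d^6\mu^2 . \tag{15}$$

We split the sum in (14) into three parts.

- **Terms with $i\ne k$ and $j\ne l$.** The summand is $\lesssim a^4+b^4+(a^2+b^2)(s^2+t^2)$. Exchanging $j$ and $k$ preserves this index set, swaps $a$ with $b$, and swaps $s$ with $t$. So (15) bounds these terms.

- **Terms with $i=k$ and $j\ne l$.** Here $s=t=|\tau_{jl}|$ and $b=ds$, so the summand is $\lesssim a^3s+d^2as^3$. The first part is covered by (15), since $a^3s\le a^4+a^2s^2$. For the second, Cauchy–Schwarz gives
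$$d^2\sum as^3\le d^2(\operatorname{Tr}Q^3)^{1/2}(m\Phi)^{1/2}\le d^2m^{1/2}\Phi^{5/4}\le d^2\mu^3\le d^5\mu^2 .$$
The terms with $j=l$ and $i\ne k$ are symmetric.

- **Terms with $i=k$ and $j=l$.** Here $s=t=d$ and $a=|\tau_{ij}|^2\le b=d^2$. The total is $\lesssim d^5\sum_{i\ne j}|\tau_{ij}|^2\le d^5m\sqrt\Phi\le d^5\mu^2$.

This proves (13). ∎

*Proof of Theorem 1.* By Lemma 10, some $U$ and $v$ satisfy $\nu(\Pi T)\le\lambda:=c\sqrt{\mu/d^3}$. Lemma 8 gives $\Pi T\in\lambda\mathsf D$. Apply Lemma 9 with $Z=\Pi T$, for which $r=0$. The resulting channels have identical AGFs, and their gates are at distance at least $\min\{2,p/\lambda\}$. Inequality (10) gives (4). If $\mu>d^3$, then (4) is trivial. ∎

*Proof of Proposition 2.* Choose $U=U_-\exp(\mathrm i\pi|v\rangle\langle v|/2)$, so that $\theta=\pi/2$ gives the prescribed pair. Now $T$ is fixed and the reference gates are random. By Markov's inequality and Lemmas 8 and 9, it suffices to show that $\mathbb E\,\nu(\Pi T)\lesssim\sqrt{m/d^3}$.

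The operators $\mathbb E(\Pi-M)^2$ and $\mathbb EM$ commute with the two-sided Clifford action, so they are multiples of the identity. Together with (8), (11) and $\mathbb E\Phi\le2m^2$, this gives
$$\mathbb E\,\nu((\Pi-M)T)\lesssim m/d^3,\qquad\nu(\mathbb E\,MT)=\frac{m\,\nu(T)}{(d^2-1)^2}\lesssim m/d^3 .$$
By symmetrisation,
$$\mathbb E\,\nu(MT-\mathbb E\,MT)\lesssim d^{-1}\,\mathbb E\,\nu\Big(\sum_iz_iA_i\Big),\qquad z_i=\varepsilon_iS_i(T),$$
with independent random signs $\varepsilon_i$.

The matrix $T$ is the Choi matrix of $\rho\mapsto\mathrm iU[|v\rangle\langle v|,\rho]U^\dagger$. Its coefficients therefore obey $|R_{yx}|\le2/d$, and Lemma 6 gives $\mathbb ES_i(T)^4\lesssim d^{-2}$. Hence $d\,\mathbb E\|z\|_{\ell_2}^2\lesssim m$. Cauchy–Schwarz and $\mathbb E|\tau_{ij}|^4=2$ give
$$\mathbb E\|H\|_2^2\le2d\sum_{i\ne j}\mathbb E\big[S_i(T)^2S_j(T)^2|\tau_{ij}|^2\big]\lesssim m^2/d .$$
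Inequality (12) completes the proof. ∎

### D. Proof of Theorem 3 (recovery guarantee)

We need two further lemmas, which are used again in Section IV F. The first relies on the following published results.

*Tikhomirov's theorem* [18, Corollary 2]. Let $X\in\mathbb R^k$ be centred and isotropic, with $\mathbb E\langle X,w\rangle^6\le B$ for all unit $w$, where $B\ge1$. For $N\ge2k$ independent copies, with probability at least $1-1/k$,
$$\Big\|\frac1N\sum_iX_iX_i^T-I\Big\|_\infty\lesssim\frac{\max_i\|X_i\|^2}N+B^{1/3}\sqrt{k/N}.$$

*Bousquet's inequality* [20]. Let $\Delta=\sup_g\sum_{i\le N}g(\xi_i)$, where the $\xi_i$ are i.i.d. and $g$ ranges over countably many centred functions with $g\le1$ and variance at most $\sigma^2$. With probability at least $1-\mathrm e^{-x}$,
$$\Delta\le\mathbb E\Delta+\sqrt{2x(N\sigma^2+2\mathbb E\Delta)}+x/3 .$$

Heavy-tailed covariance estimates were used to remove logarithms from low-rank recovery guarantees in Ref. [19].

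**Lemma 11 (Uniform deviation).** *Let $\xi$ be a random unit vector in $\mathbb C^D$ with $\mathbb E|\xi\rangle\langle\xi|=I/D$ and $\mathbb E|\langle w|\xi\rangle|^6\le48/D^3$ for all unit $w$. Take $N\ge4D$ independent copies. With probability at least $1-\mathrm e^{-D}$, all Hermitian $Z$ satisfy*
$$\mathbb E|\langle\xi|Z|\xi\rangle|\le\frac1N\sum_i|\langle\xi_i|Z|\xi_i\rangle|+\frac{c\,\|Z\|_1}{\sqrt{DN}} .$$

*Proof.* Let $Y=\sum_i(|\xi_i\rangle\langle\xi_i|-I/D)$. With an independent uniform phase $\phi$, regard $X=\sqrt{2D}\,\mathrm e^{\mathrm i\phi}\xi$ as a vector in $\mathbb R^{2D}$. It meets Tikhomirov's assumptions, and
$$2D|\langle w|\xi\rangle|^2=\langle X,w\rangle_{\mathbb R}^2+\langle X,\mathrm iw\rangle_{\mathbb R}^2 .$$
Thus $\|Y\|_\infty\lesssim\sqrt{N/D}$ outside an event of probability at most $1/(2D)$. Since $\mathbb E\|Y\|_2^2\le N$, that event contributes at most $\sqrt{N/(2D)}$ to $\mathbb E\|Y\|_\infty$. Hence $\mathbb E\|Y\|_\infty\lesssim\sqrt{N/D}$.

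For $\|Z\|_1\le1$, put $g_Z(\xi)=D|\langle\xi|Z|\xi\rangle|$. Then $g_Z\ge0$, $\mathbb Eg_Z\le1$ and $\mathbb Eg_Z^2\lesssim1$. Let $\Delta=\sup_Z\sum_i(\mathbb Eg_Z-g_Z(\xi_i))$. Symmetrisation and contraction [21] give
$$\mathbb E\Delta\le2D\,\mathbb E\Big\|\sum_i\varepsilon_i|\xi_i\rangle\langle\xi_i|\Big\|_\infty\le4D\,\mathbb E\|Y\|_\infty+2\sqrt N\lesssim\sqrt{DN}.$$
Apply Bousquet's inequality with $x=D$ to a countable dense set of matrices $Z$. It gives $\Delta\lesssim\sqrt{DN}$ with the stated probability. ∎

The second lemma reduces the diamond distance to a single Kraus operator, in the spirit of Ref. [23].

**Lemma 12 (One Kraus operator suffices).** *Let the channel $\mathcal Y$ have Kraus operators $K_l$, and let $K=\sum_l\gamma_lK_l$ with $\|\gamma\|_{\ell_2}\le1$. Then $\|K\|_\infty\le\|\gamma\|_{\ell_2}$, and every unitary $U$ satisfies*
$$\|\mathcal Y-\mathcal U\|_\diamond\le4\|K-U\|_\infty .$$

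*Proof.* The first claim is Cauchy–Schwarz. The map $\mathcal Y-K(\cdot)K^\dagger$ is completely positive, because $I-\gamma\gamma^\dagger\ge0$. Its diamond norm is therefore $\|I-K^\dagger K\|_\infty\le2\|K-U\|_\infty$. Also $\|K(\cdot)K^\dagger-\mathcal U\|_\diamond\le2\|K-U\|_\infty$. ∎

*Proof of Theorem 3.* Lemma 11 applies to $\xi=|C\rangle\!\rangle/\sqrt d$ with $D=d^2$. Indeed, the required moments equal their Haar values by the 3-design property, and (6) bounds the sixth moment by $48/d^6$. We work on the event of that lemma.

Let $\mathcal X$ be unital, let $\mathcal U$ be a nearest gate, and put $\delta=\delta(\mathcal X)$. Let $\mathcal Y$ minimise (1), and define
$$Z=J(\mathcal Y-\mathcal X),\qquad\eta=\frac1m\sum_i|S_i(Z)| .$$
Lemmas 7 and 11 give
$$\|Z\|_\infty\lesssim d\eta+\frac d{\sqrt m}\|Z\|_1 .$$

The matrix $J(\mathcal Y-\mathcal U)$ is traceless and has at most one negative eigenvalue. Its trace norm is thus at most twice its operator norm. Since $\|J(\mathcal X-\mathcal U)\|_1\le d\delta$, we get $\|Z\|_1\le2\|Z\|_\infty+3d\delta$. For $c_0$ large enough, it follows that
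$$\|Z\|_\infty\lesssim d\eta+\frac{d^2}{\sqrt m}\,\delta . \tag{16}$$

For a linear map $\mathcal T$, define the matrix $K(\mathcal T)$ by $|K(\mathcal T)\rangle\!\rangle=J(\mathcal T)|U\rangle\!\rangle/d$. Equivalently,
$$K(\mathcal T)|w\rangle=\frac1d\sum_j\mathcal T(|w\rangle\langle j|)\,U|j\rangle .$$
These two expressions give, respectively,
$$\|K(\mathcal T)\|_\infty\le\|J(\mathcal T)\|_\infty/\sqrt d,\qquad\|K(\mathcal T)\|_\infty\le\|\mathcal T\|_\diamond .$$

We have $K(\mathcal U)=U$. Moreover, $K(\mathcal Y)=\sum_l\gamma_lK_l$ with $\gamma_l=\operatorname{Tr}(K_l^\dagger U)/d$, and $\|\gamma\|_{\ell_2}\le1$. Lemma 12 yields
$$\|\mathcal Y-\mathcal U\|_\diamond\le4\|K(\mathcal Y-\mathcal X)\|_\infty+4\|K(\mathcal X-\mathcal U)\|_\infty\le\frac{4\|Z\|_\infty}{\sqrt d}+4\delta .$$
Inserting (16) gives
$$\|\mathcal Y-\mathcal X\|_\diamond\lesssim\big(1+\sqrt{d^3/m}\big)\delta+\sqrt d\,\eta .$$
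Finally, (5) shows that $\eta\lesssim d^2\|\epsilon\|_{\ell_2}/\sqrt m$. ∎

### E. Proof of Theorem 4 (noisy data)

Assume $\Lambda<\infty$. The positive operator $M=\sum_iA_i(A_i,\cdot\,)$ has trace $m$ and rank at most $m$. By (9), some $T$ satisfies $\sum_i(A_i,T)^2\le2m/d^3$. Taking $Z=0$ and $\lambda\to0$ in (10) gives $\Lambda\ge1/\sqrt2$.

For the second claim, put $h=1/(16\Lambda^2)$. Let $\Pi_h$ be the spectral projection of $M$ onto eigenvalues greater than $h$. Then
$$Z:=\Pi_hT=\sum_iw_iA_i,\qquad w_i=(A_i,M^{-1}\Pi_hT),$$
where the inverse is taken on the range of $\Pi_h$. By (9),
$$\mathbb E\|w\|_{\ell_2}^2\le\frac{2m}{d^3h},\qquad\mathbb E\,r^2=\mathbb E\,(T,M(I-\Pi_h)T)\le\frac{2mh}{d^3}.$$
Choose $T$ for which both quantities are at most twice these bounds.

Each $\sqrt{d^2-1}\,A_i$ lies in $\mathsf D$, because $I/d$ is the Choi matrix of the completely depolarising channel. Furthermore,
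$$\frac{\|w\|_{\ell_1}}{\sqrt{d^2-1}}\le\frac{3m}{d^{5/2}\sqrt h}=\frac{12\Lambda m}{d^{5/2}}=:\lambda ,$$
so $Z\in\lambda\mathsf D$. The last term of (10) is at most $2\Lambda\sqrt h=1/2$. Therefore $1/2\le48(\kappa+1)\Lambda m/d^{5/2}$. ∎

### F. Proof of Theorem 5 (a family of optimal size)

The construction extracts the coherences between one fixed input $|0\rangle$ and all other inputs. Such coherences were used to identify unitary channels in Ref. [8]. We show that they can be isolated from AGFs and that few of them control the diamond norm.

Let $\mathcal X$, $\mathcal U$, $\delta$ and $\mathcal Y$ be as in Section IV D. Put $\mathcal Z=\mathcal Y-\mathcal X$, $a_k=V_k|1\rangle$ and $b_k=V_k|0\rangle$.

*Step 1: isolating matrix elements.* The reference gates have the form
$$V_kD_{s,t}L_j=\omega^s|a_k\rangle\langle j|+\omega^t|b_k\rangle\langle0|+C'_{kj},$$
where $C'_{kj}$ does not depend on $s$ or $t$. Orthogonality of the characters of $\mathbb Z_3^2$ gives
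$$\langle a_k|\mathcal Z(|j\rangle\langle0|)|b_k\rangle=\frac19\sum_{s,t}\omega^{s-t}\,S_{V_kD_{s,t}L_j}\big(J(\mathcal Z)\big).$$
For a unit vector $v\perp|0\rangle$, let $Z_v=\mathcal Z(|v\rangle\langle0|)$. Linearity in $v$, Cauchy–Schwarz and (5) imply
$$\frac1N\sum_k|\langle a_k|Z_v|b_k\rangle|\le\frac{2d(d+1)\|\epsilon\|_{\ell_2}}{3\sqrt N}=:\eta,\qquad\eta\lesssim\frac{d^{5/2}}{\sqrt m}\|\epsilon\|_{\ell_2}. \tag{17}$$

*Step 2: controlling the coherences.* Let $(a,b)$ have the law of $(a_k,b_k)$, and define the seminorm
$$q(H)=d\;\mathbb E\,|\mathrm{Re}\langle a|H|b\rangle| .$$
Cauchy–Schwarz gives $q(H)\le\|H\|_1$.

Apply Lemma 11 to $\xi=(a\oplus b)/\sqrt2\in\mathbb C^{2d}$ and to the Hermitian matrix with off-diagonal blocks $Z_v$ and $Z_v^\dagger$. Its assumptions hold because $\mathbb E|a\rangle\langle b|=0$ and both $a$ and $b$ are drawn from state 3-designs. With probability at least $1-\mathrm e^{-2d}$, simultaneously for all channels and all $v$, we obtain from (17) that
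$$q(Z_v)\le d\eta+c\sqrt{d/N}\,\|Z_v\|_1 . \tag{18}$$

Let $x=Uv$ and $y=U|0\rangle$, and put $H=\mathcal Y(|v\rangle\langle0|)-|x\rangle\langle y|$. This matrix is traceless, and $\|H-Z_v\|_1\le\delta$. Channels contract the trace norm, and so does removing off-diagonal blocks. Hence
$$1\ge|1+\langle x|H|y\rangle|+\big\|(I-|x\rangle\langle x|)H(I-|y\rangle\langle y|)\big\|_1 .$$
The last norm is therefore at most $\|H\|_\infty$. The rest of $H$ is a sum of two matrices of rank at most one and norm at most $\|H\|_\infty$. Thus $\|H\|_1\le3\|H\|_\infty\le3\|H\|_2$.

For $X=\mathrm{Re}\langle a|H|b\rangle$, the 3-design property and Hölder's inequality give
$$\mathbb EX^2=\frac{\|H\|_2^2}{2(d^2-1)},\qquad\mathbb E|X|^3\le\frac{6\|H\|_1^3}{d^3}.$$
Since $\mathbb E|X|\ge(\mathbb EX^2)^2/\mathbb E|X|^3$, we conclude that $q(H)\gtrsim\|H\|_1$. On the other hand, (18) gives
$$q(H)\le\delta+d\eta+c\sqrt{d/N}\,(\|H\|_1+\delta).$$
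For $c_0$ large enough, it follows that
$$\big\|\mathcal Y(|v\rangle\langle0|)-U|v\rangle\langle0|U^\dagger\big\|_1\le\beta:=c'(\delta+d\eta) \tag{19}$$
for every unit vector $v\perp|0\rangle$, where $c'$ is an absolute constant.

*Step 3: passing to the diamond norm.* We claim that $\|\mathcal Y-\mathcal U\|_\diamond\le24\beta$. We may assume $\beta\le1/2$.

Define $K|w\rangle=\mathcal Y(|w\rangle\langle0|)U|0\rangle$. Then $K=\sum_l\gamma_lK_l$ with $\gamma_l=\langle0|K_l^\dagger U|0\rangle$, and $\|\gamma\|_{\ell_2}\le1$. By (19), the contraction $B=U^\dagger K$ satisfies $\|Bv-v\|\le\beta$ for all unit $v\perp|0\rangle$. Therefore
$$1\ge\langle0|B|0\rangle=\|\gamma\|_{\ell_2}^2\ge\|K\|_\infty^2\ge1-2\beta .$$

The positive matrix $I-B^\dagger B$ has expectation at most $2\beta$ in $v$ and at most $4\beta$ in $|0\rangle$. Hence $|\langle v|B^\dagger B|0\rangle|\le3\beta$, and so $|\langle v|B|0\rangle|\le4\beta$. This gives $\|(B-I)|0\rangle\|\le5\beta$ and $\|K-U\|_\infty\le6\beta$. The claim follows from Lemma 12.

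Consequently $\|\mathcal Y-\mathcal X\|_\diamond\lesssim\delta+d\eta$. By (17), this is a guarantee with $\kappa\lesssim1$ and $\Lambda\lesssim d$.

*Step 4: the overlaps.* Pairs of reference gates with the same $k$ and $j$ contribute at most $8md^4$ to $\Phi$. For equal $k$ and $j\ne j'$, the trace has modulus one, since $L_j^\dagger L_{j'}$ fixes only the label $0$. For different $k$, the fourth power of its modulus has mean 2 by the 2-design property. Hence $\mathbb E\Phi\le8md^4+2m^2$. ∎
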